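# Neural Policy Gradient on Continuous State Spaces: Value Matching, Connectivity, and Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanilla policy gradient with an overparameterized neural actor approaches stationary points, but their global optimality is known only under conditions on the points themselves. We address this question with conditions on the Markov decision process (MDP) alone, for two-layer ReLU networks, states on a sphere, and no regularizer. First, in every MDP with realizable action values and state coverage, the method approaches policies whose value function is *continuous* in the state. The defect in this "value-matching" property decays at a polynomial rate, with or without projection. Second, if the region where each action is greedy is connected, the method either converges to the global optimum or does no better than the best policy that omits an action entirely. For smooth two-action MDPs with a transversality condition, we exclude the second alternative, which proves global convergence of the projected method from random initialization. Third, connectivity cannot be dropped. There is a smooth two-action MDP whose greedy regions have at most two components and whose optimal value is nearly one, but on which every sufficiently wide network keeps a value near zero forever.

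## 1 Introduction

A policy gradient method searches for a good policy in an MDP by gradient ascent on the expected total reward (Williams, 1992; Sutton et al., 2000). In a typical implementation, the state is a continuous vector, a neural network assigns a logit to each of finitely many actions, and the action is drawn from the softmax of the logits. The objective is not concave, so it is unclear when such a method finds an optimal policy.

Wang et al. (2019) study this question for overparameterized two-layer ReLU networks. They prove that vanilla policy gradient converges to a stationary point. They also show that such a point is nearly optimal if the network can represent a certain density ratio between the optimal policy and that point. This is a condition on the output of the algorithm, and it leaves open which MDPs the algorithm solves. The difficulty is that the gradient signal at a state vanishes once the policy is nearly deterministic there, whether or not the chosen action is right. A tabular policy eventually recovers. A network shares its parameters across states, and may keep pushing such a state in the wrong direction.

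We show that on a continuous state space the method works by moving decision boundaries. It cannot stop while a boundary separates two actions of different value, but it need not create a new decision region. We prove three kinds of results.

1. **Value matching (Theorem 4.4).** In the limit, the policy switches actions only where they have equal value, so its value function is continuous. This needs no assumption on the iterates.
2. **Global optimality (Theorems 4.8 and 4.9).** Suppose that the region where each action is greedy is connected. Once the method outperforms all policies that omit some action, its last iterate converges to the global optimum at an explicit rate. For smooth regular two-action MDPs, the projected method converges to the global optimum without this proviso.
3. **Failure (Theorem 4.10).** If the greedy regions may have two components, the method can lose nearly all of the optimal value at every iteration, although every other hypothesis of Theorem 4.9 holds.

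To our knowledge, Theorem 4.9 is the first global convergence theorem for unregularized vanilla policy gradient with a neural softmax policy on a continuous state space that assumes nothing about the iterates.

**Related Work.** Tabular softmax policy gradient converges globally (Agarwal et al., 2021; Mei et al., 2020), although it can be exponentially slow (Li et al., 2021; Huang et al., 2026). For finite-armed bandits with linear features, Mei et al. (2023) and Lin et al. (2025) give feature conditions for global convergence, together with counterexamples from chosen initializations. As they do, we differentiate the objective in a direction that represents the reward. Our counterexample instead uses a universal architecture, a random initialization, and a decision boundary in the state space. Bhandari and Russo (2024) treat policy classes that are closed under policy improvement, including threshold policies for optimal stopping.

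Other guarantees on general state spaces use entropy regularization (Agazzi and Lu, 2021; Kerimkulov et al., 2022; Chen et al., 2026), natural gradients (Wang et al., 2019), or uniformly nondegenerate Fisher information (Liu et al., 2020). The last condition fails as a softmax policy with bounded features becomes deterministic.

The term value matching comes from optimal stopping (Dixit, 1993). An inability to create new regions is familiar from level-set methods in shape optimization (Allaire et al., 2004). Wei et al. (2021) use expansion of the input distribution to propagate labels in self-training, which resembles our use of a Poincaré inequality. The last step in the proof of Theorem 4.9 is a Pohozaev-type identity.

**Notation.** We write $\mu$ for the uniform distribution on the unit sphere $\mathbb S^{n-1}\subset\mathbb R^n$, $\|\cdot\|_p$ for the $L_p(\mu)$-norm, and $\|\cdot\|$ for the Euclidean or operator norm. Applied to a function of the state, $\nabla$ is the spherical gradient. The sigmoid function is $\varsigma(t)=1/(1+e^{-t})$.

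## 2 Background

**Reinforcement Learning.** We consider an MDP $(\mathcal S,\mathcal A,\mathcal P,\zeta,r,\gamma)$ with $\mathcal S=\mathbb S^{n-1}$, $n\ge4$, and $2\le|\mathcal A|<\infty$. Here $\mathcal P$ is the transition kernel, $\zeta$ is the initial distribution, and $|r|\le1$. Let $H=1/(1-\gamma)$.

For a stationary policy $\pi$, let $V^\pi$ and $Q^\pi$ be the expected discounted sums of rewards, which lie in $[-H,H]$, and let $A^\pi=Q^\pi-V^\pi$. Let $\nu_\pi$ be the density with respect to $\mu$ of the normalized discounted state visitation measure, and let $\sigma_\pi$ be the corresponding state-action measure. The objective is $J(\pi)=(1-\gamma)\mathbb E_\zeta[V^\pi]$, with maximum $J^*$. The performance difference lemma (Kakade and Langford, 2002) states that
$$J(\pi')-J(\pi)=\mathbb E_{\sigma_{\pi'}}[A^\pi].\tag{2.1}$$

**Action Gaps.** For a nonempty $U\subsetneq\mathcal A$, define
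$$g^\pi_U(s)=\Bigl(\min_{a\in U}Q^\pi(s,a)-\max_{b\notin U}Q^\pi(s,b)\Bigr)_+,\qquad v(\pi)=\mathbb E_{\sigma_\pi}\bigl[(A^\pi)^2\bigr].$$
The *greedy region* of an action $a$ is $G_a^\pi=\{g^\pi_{\{a\}}>0\}$. Writing a variance as a sum over pairs of actions gives
$$g_U^\pi(s)^2\,\pi(U\,|\,s)\bigl(1-\pi(U\,|\,s)\bigr)\le \mathrm{Var}_{a\sim\pi(\cdot|s)}\,Q^\pi(s,a).\tag{2.2}$$

## 3 Neural Policy Gradient

### 3.1 Neural Policy

We encode $(s,a)$ as the unit vector $x=(s,e_a)/\sqrt2\in\mathbb R^d$, where $e_a$ is one-hot and $d=n+|\mathcal A|$. Following Wang et al. (2019), let
$$f_\theta(x)=\frac1{\sqrt m}\sum_{l=1}^m b_l\,\mathrm{ReLU}(x^\top[\theta]_l),\qquad [\phi_\theta(x)]_l=\frac{b_l}{\sqrt m}\mathbb 1\{x^\top[\theta]_l>0\}\,x,$$
and $\pi_\theta(a\,|\,s)\propto\exp f_\theta(s,a)$. Only $\theta$ is trained, and $\|\phi_\theta\|\le1$.

We use a paired random initialization (Chizat et al., 2019). For $l\le m/2$, draw $[W_{\rm init}]_l=[W_{\rm init}]_{l+m/2}\sim N(0,I_d/d)$ and set $b_l=-b_{l+m/2}=1$. The initial logits are then zero. We write $\phi_0=\phi_{W_{\rm init}}$ and $\vartheta=\theta-W_{\rm init}$.

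The neural tangent kernel (Jacot et al., 2018) is $K(x^\top y)$, where
$$K(t)=\frac t4+\frac{t\arcsin t}{2\pi}$$
and $\pi$ here is the number. Its Taylor coefficients are nonnegative. We call the network *$(\varepsilon,R)$-lazy* if, for all inputs $x,y$ and all $\|\vartheta\|\le R$,
$$|\phi_0(x)^\top\phi_0(y)-K(x^\top y)|\le\varepsilon^2,\qquad\|\phi_\theta(x)-\phi_0(x)\|\le\varepsilon.\tag{3.1}$$
Integrating the second bound along a segment gives
$$|f_\theta(x)-\phi_0(x)^\top\vartheta|\le\varepsilon\|\vartheta\|.\tag{3.2}$$

**Lemma 3.1 (Sufficient Width).** Let $\varepsilon\le1\le R$. If $m$ exceeds an absolute constant times $dR^2\varepsilon^{-6}+\varepsilon^{-4}\log(1/\delta)$, the network is $(\varepsilon,R)$-lazy with probability at least $1-\delta$.

The proof is in §A.1.

### 3.2 Actor Update

The policy gradient is $\nabla J(\theta)=\mathbb E_{\sigma_{\pi_\theta}}[A^{\pi_\theta}\phi_\theta]$. Given $R\in[1,\infty]$, let $\mathcal B=\{\theta:\|\vartheta\|\le R\}$. A *run* of length $T$ is a sequence
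$$\theta_1=W_{\rm init},\qquad\theta_{i+1}=\Pi_{\mathcal B}(\theta_i+\eta\hat\nabla_i),\quad i\le T,$$
where $\hat\nabla_i$ estimates $\nabla J(\theta_i)$. The case $R=\infty$ is projection-free. We write $\pi_i=\pi_{\theta_i}$ and $\rho_i=(\theta_{i+1}-\theta_i)/\eta$. A point of $\mathcal B$ is *stationary* if the update with the exact gradient fixes it.

We call a run *$\varepsilon$-accurate* if the network is $(\varepsilon,\min\{R,T\})$-lazy and $\|\hat\nabla_i-\nabla J(\theta_i)\|\le\varepsilon$ for all $i\le T$. For finite $T$, this holds with high probability when the width and the Monte Carlo batch size are polynomial in $d,H,T$, and $1/\varepsilon$. One may also use any critic with $L_2(\sigma_{\pi_i})$-error at most $\varepsilon/4$, which adds a bias of at most $\varepsilon/2$. Our theorems hold deterministically on this event.

## 4 Main Results

We use two standard conditions on the MDP. The first is the realizability condition of Wang et al. (2019), adapted to zero initial logits.

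**Assumption 4.1 (Realizable Action Values).** For every $\pi$ there is a function $\iota$ with $\sup_w\|\iota(w)\|\le B$ such that
$$Q^\pi(x)=\mathbb E_{w\sim N(0,I_d/d)}\bigl[\mathbb 1\{w^\top x>0\}\,x^\top\iota(w)\bigr].$$

**Assumption 4.2 (State Coverage).** With respect to $\mu$, the density of $\zeta$ lies in $[1/\kappa,\kappa]$, and every $\mathcal P(\cdot\,|\,s,a)$ has density at most $\kappa$.

It follows that $1/(\kappa H)\le\nu_\pi\le\kappa$. We assume nothing about the probabilities of actions.

We call an MDP *smooth* if $r(\cdot,a)$ is $C^\infty$, the density of $\zeta$ is $C^\infty$ and positive, and the transition densities are $C^\infty$ in $(s,s')$. Every smooth MDP satisfies both assumptions (Lemma B.2).

Fix an exponent $p\in(4,2n-2)$ and define
$$\beta(T,R)=T^{-1/8+1/(2p)}+R^{-1+2/p}.$$
Except in §5.3, §5.4, and §B.4, $C$ denotes a quantity bounded by a polynomial in $H,B,\kappa,|\mathcal A|$, and $1/\eta$, whose coefficients depend only on $p$. It has no further dependence on $n,m,R$, or $T$.

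### 4.1 Value Matching

**Definition 4.3 (Value Matching).** A policy $\pi$ is *value-matching* if $v(\pi)=0$ and $V^\pi$ agrees $\mu$-almost everywhere with a continuous function. It is *$\beta$-matching* if $v(\pi)\le\beta$ and there is a policy $\tilde\pi$, Lipschitz in the state, such that
$$\sup_s\sum_a|\tilde\pi(a\,|\,s)-\pi(a\,|\,s)|\le\beta,\qquad \max_U\ \mathbb E_\mu\bigl[(g^\pi_U)^2\,\|\nabla\tilde\pi(U\,|\,\cdot)\|\bigr]\le\beta.$$

The last expectation measures the area of the decision boundary between $U$ and its complement, weighted by the squared difference in value across it. Optimal policies are value-matching, and so are policies that always take the same action.

**Theorem 4.4 (Convergence to Value Matching).** Under Assumptions 4.1 and 4.2, the following hold.

(i) Consider a $T^{-2}$-accurate run with $T\ge2$, $\eta\le1/(4H^2)$, and $R\in[1,\infty]$. Let $i^*$ minimize $\|\rho_i\|$ over $T/2\le i\le T$. Then $\pi_{i^*}$ is $C\beta(T,R)$-matching.

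(ii) If $R<\infty$ and the network is $(R^{-2},R)$-lazy, then every stationary point gives a $C\beta(\infty,R)$-matching policy.

(iii) Every sequence of $\beta_j$-matching policies with $\beta_j\to0$ has a subsequence that converges to a value-matching policy. The policies converge weak-$*$ in $L_\infty(\mu)$, their action-value functions converge uniformly, and their values $J$ converge.

The proof is in §5.1. The same mechanism operates outside the kernel regime when the actor and critic are linear heads on a shared trunk. In the next statement, the trunk $\varphi$ may be a trained network of any depth.

**Proposition 4.5 (Shared Trunk).** Under Assumption 4.2, let $\varphi(s,a)$ be $L$-Lipschitz in $s$. Let $\pi\propto\exp(u^\top\varphi)$, where $u$ is a stationary point of $J$ over $\{\|u\|\le R\}$ and $R\ge1$. If some $\omega$ with $\|\omega\|\le B$ satisfies $\|\omega^\top\varphi-Q^\pi\|_{L_2(\sigma_\pi)}\le1/R$, then $\pi$ is $C(1+L)/R$-matching.

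The proof is in §B.5.

### 4.2 Global Optimality with Connected Greedy Regions

**Assumption 4.6 (Connected Greedy Regions).** For every $\pi$, each $G_a^\pi$ is connected or empty, and $\mu(\bigcup_aG_a^\pi)=1$.

When the transitions do not depend on the action, this concerns only the optimal decision regions. To quantify it, let $\Gamma(\delta)$ be the least nonnegative constant such that
$$\min\Bigl\{\int_{G_a^\pi}u\,d\mu,\ \int_{G_a^\pi}(1-u)\,d\mu\Bigr\}\le\delta+\Gamma(\delta)\,\mathbb E_\mu\Bigl[(g^\pi_{\{a\}})^2\bigl(\|\nabla u\|+u(1-u)\bigr)\Bigr]\tag{4.1}$$
for all $\pi$, all $a$, and all Lipschitz $u:\mathcal S\to[0,1]$. This quantity depends only on the MDP.

**Lemma 4.7 (Connectivity Modulus).** Under Assumptions 4.1, 4.2, and 4.6, we have $\Gamma(\delta)<\infty$ for all $\delta>0$. If $Q^\pi(s,a)=s^\top w_a^\pi+b^\pi(s)$ for all $\pi$, with $\|w_a^\pi-w_{a'}^\pi\|\ge\ell$ for $a\neq a'$, then $\Gamma(\delta)=O(n|\mathcal A|^2\ell^{-2}\delta^{-2})$.

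The proof is in §B.3. Let $J^\circ$ be the best value that can be attained after deleting one action from the MDP. With two actions, it is the value of the better constant policy.

**Theorem 4.8 (Global Optimality and Rate of Convergence).** Under Assumptions 4.1, 4.2, and 4.6, consider a run as in Theorem 4.4(i), and let
$$\mathcal E=C\inf_{\delta>0}\bigl\{\delta+(1+\Gamma(\delta))\,\beta(T,R)\bigr\}.$$
If $J(\pi_i)>J^\circ+\mathcal E$ for some $i\le T/2$, then $J^*-J(\pi_T)\le\mathcal E$. Likewise, with $T=\infty$ in $\mathcal E$, every stationary point as in Theorem 4.4(ii) has value at least $J^*-\mathcal E$ or at most $J^\circ+\mathcal E$.

The proof is in §5.2. By Lemma 4.7, $\mathcal E\to0$ as $T,R\to\infty$. In the linear case of that lemma, $\mathcal E=O(\beta^{1/3})$ with a polynomial dependence on $n$. We have not optimized the exponents.

For two actions, we remove the second alternative. We call a smooth MDP with $\mathcal A=\{+1,-1\}$ *regular* if, for each of the two constant policies, the function $Q^\pi(\cdot,+1)-Q^\pi(\cdot,-1)$ has a nonzero gradient at each of its zeros.

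**Theorem 4.9 (Global Convergence with Two Actions).** Consider a smooth regular two-action MDP that satisfies Assumption 4.6, and fix $\eta\le1/(4H^2)$ and $\delta>0$. For every sufficiently large finite $R$, there is $T_0$ such that every $T^{-2}$-accurate run with $T\ge T_0$ satisfies $J^*-J(\pi_T)\le\delta$.

The proof is in §5.3. It uses compactness and the rotation invariance of the kernel, and it gives no bound on $T_0$. We do not know whether the second alternative of Theorem 4.8 can be excluded for $R=\infty$ or for more than two actions.

### 4.3 Failure with Disconnected Greedy Regions

**Theorem 4.10 (Failure with Two Components).** For every $n\ge4$ and $\delta\in(0,1/8]$, there are a constant $c>0$ and a smooth regular two-action MDP with rewards in $[-\delta,1]$ such that the following hold.

(i) For every $\pi$, each greedy region has at most two components, and their union has full measure.

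(ii) $J^*\ge1-3\delta$.

(iii) Let $\eta\in(0,1]$, $R\in[1,\infty]$, and $T\in\mathbb N\cup\{\infty\}$, with $\bar R=\min\{R,T\}<\infty$. Every $\varepsilon$-accurate run with $\varepsilon\le c\,\eta^2\bar R^{-14}$ satisfies $J(\pi_i)\le2\delta$ for all $i\le T$.

The proof is in §5.4. The MDP, and hence $B$ and $\kappa$, do not depend on $m,R,T$, or $\eta$. With exact gradients and any finite radius, the failure is permanent at all widths above a polynomial in $R/\eta$. Without projection, it lasts for $T$ steps at all widths above a polynomial in $T/\eta$. Thus smoothness, realizability, coverage, and overparameterization together do not imply global optimality.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 4.4

We test the gradient against the direction that represents $Q^\pi$ and against the radial direction.

**Lemma 5.1.** Suppose that the network is $(\varepsilon,R)$-lazy and $\|\vartheta\|\le R$. With $v=v(\pi_\theta)$,
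$$v\le B\bigl(\|\nabla J(\theta)\|+2H\varepsilon\bigr),\qquad|\nabla J(\theta)^\top\vartheta|\le\sqrt{|\mathcal A|v}+2H\varepsilon\|\vartheta\|.$$

*Proof.* We drop the index $\pi_\theta$. The signed measure $dc=A\,d\sigma$ has total variation at most $H$, and it annihilates functions of the state alone. By Assumption 4.1, the Cauchy–Schwarz inequality, and (3.1),
$$v=\int Q\,dc\le B\Bigl(\iint K(x^\top y)\,dc(x)\,dc(y)\Bigr)^{1/2}\le B\Bigl(\Bigl\|\int\phi_\theta\,dc\Bigr\|+2H\varepsilon\Bigr).$$
By (3.1) and (3.2), $\nabla J(\theta)^\top\vartheta$ is within $2H\varepsilon\|\vartheta\|$ of $\int f_\theta\,dc=\mathbb E_\sigma[A\log\pi]$. Since $t\log^2t\le1$ on $(0,1]$, the Cauchy–Schwarz inequality bounds the absolute value of this expectation by $\sqrt{|\mathcal A|v}$. ∎

The next lemma shows that a network of moderate norm cannot have a boundary between actions of different value without making $v$ large.

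**Lemma 5.2.** In the setting of Lemma 5.1, if $\varepsilon\|\vartheta\|\le1$, then $\pi_\theta$ is $C(v+\varepsilon\|\vartheta\|+v^{1-1/p}\|\vartheta\|)$-matching.

*Proof.* Lemma A.1 gives smooth logits $\tilde f_a$ with $\|\tilde f_a-f_\theta(\cdot,a)\|_\infty\le3\varepsilon\|\vartheta\|$ and $\|\nabla\tilde f_a\|_p\le C\|\vartheta\|$. Their softmax $\tilde\pi$ satisfies $|\log(\tilde\pi/\pi_\theta)|\le6\varepsilon\|\vartheta\|$ and
$$\nabla\tilde\pi(U\,|\,s)=\sum_{a\in U,\,b\notin U}\tilde\pi(a\,|\,s)\,\tilde\pi(b\,|\,s)\,(\nabla\tilde f_a-\nabla\tilde f_b).$$
Let $w(s)$ be the variance in (2.2). Then $w\le H^2$ and $\mathbb E_\mu w\le\kappa Hv$. By (2.2) and Hölder's inequality,
$$\mathbb E_\mu\bigl[g_U^2\|\nabla\tilde\pi(U\,|\,\cdot)\|\bigr]\le C\|w\|_{p/(p-1)}\sum_a\|\nabla\tilde f_a\|_p\le Cv^{1-1/p}\|\vartheta\|.\qquad∎$$

**Lemma 5.3.** In an $\varepsilon$-accurate run with $\varepsilon\le1$ and $\eta\le1/(4H^2)$, we have $\eta\|\rho_i\|\le1/2$ and
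$$J(\pi_{i+1})-J(\pi_i)\ge\eta\|\rho_i\|^2/4-3\varepsilon^2.$$

*Proof.* The first claim follows from $\|\rho_i\|\le\|\hat\nabla_i\|\le H+1$. In particular, the run stays in the ball on which (3.1) holds.

Let $\pi'$ be obtained by adding $h$ to the logits of $\pi$. Differentiating the softmax gives, at every state,
$$\sum_a|\pi'-\pi|\le\|h\|_\infty,\qquad\bigl|\mathbb E_{\pi'}[A^\pi]-\mathbb E_\pi[A^\pi h]\bigr|\le H\|h\|_\infty^2.$$
The first bound implies $\|\nu_{\pi'}-\nu_\pi\|_1\le H\|h\|_\infty$. Hence (2.1) yields
$$\bigl|J(\pi')-J(\pi)-\mathbb E_{\sigma_\pi}[A^\pi h]\bigr|\le2H^2\|h\|_\infty^2.$$
Take $h=f_{\theta_{i+1}}-f_{\theta_i}$. Then $\|h\|_\infty\le\eta\|\rho_i\|$ and $|h-\eta\phi_{\theta_i}^\top\rho_i|\le2\varepsilon\eta\|\rho_i\|$. The projection satisfies $\hat\nabla_i^\top\rho_i\ge\|\rho_i\|^2$. So the increase in $J$ is at least $\eta\|\rho_i\|^2/2-3H\varepsilon\eta\|\rho_i\|$, and completing the square proves the lemma. ∎

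*Proof of (i) and (ii).* Write $v_i=v(\pi_i)$. The update can be written as
$$\hat\nabla_i=\rho_i+\lambda_i\vartheta_{i+1},\qquad\lambda_i\ge0,\tag{5.1}$$
where $\lambda_i>0$ only if $\|\vartheta_{i+1}\|=R$. If $\lambda_i=0$, Lemma 5.1 gives
$$v_i\le C(\|\rho_i\|+\varepsilon).\tag{5.2}$$
If $\lambda_i>0$, then $\vartheta_{i+1}^\top\vartheta_i\ge R^2/2$. Taking the inner product of (5.1) with $\vartheta_i$ and using Lemma 5.1 gives $\lambda_iR\le C(\|\rho_i\|+\sqrt{v_i}/R+\varepsilon)$. A bound of the same form then holds for $\|\hat\nabla_i\|$, and hence for $v_i$. In both cases,
$$v_i\le C(\|\rho_i\|+\varepsilon+R^{-2}).\tag{5.3}$$
The same argument applies at a stationary point, with $\rho_i=0$. Together with Lemma 5.2, this proves (ii).

For (i), Lemma 5.3 with $\varepsilon=T^{-2}$ gives $\sum_i\|\rho_i\|^2\le C$. Thus $\|\rho_{i^*}\|\le CT^{-1/2}$, and $v_{i^*}\le C(T^{-1/2}+R^{-2})$ by (5.3).

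It remains to bound the norm of the iterate. Before the first index with $\lambda_i>0$, Lemma 5.1 and (5.2) give
$$\|\vartheta_{i+1}\|^2-\|\vartheta_i\|^2=2\eta\hat\nabla_i^\top\vartheta_i+\eta^2\|\rho_i\|^2\le C\bigl(\|\rho_i\|^{1/2}+\|\rho_i\|^2+T^{-1}\bigr).$$
By Hölder's inequality, the right-hand sides sum to at most $CT^{3/4}$. If the projection is ever active, it follows that $R\le CT^{3/8}+1/2$. Therefore $\|\vartheta_i\|\le\min\{R,CT^{3/8}\}$ throughout the run. We conclude that $v_{i^*}^{1-1/p}\|\vartheta_{i^*}\|\le C\beta(T,R)$, and Lemma 5.2 proves (i). ∎

*Proof of (iii).* By Lemma B.1, a subsequence $\pi^j$ converges in the stated sense to a policy $\pi$. Fix $s_0$, and group the actions by the value of $Q^\pi(s_0,\cdot)$. Let $U$ range over the nonempty proper subsets of $\mathcal A$ that consist of all groups above some level. There is a ball $\Omega$ around $s_0$ on which every $g_U^{\pi^j}$ exceeds a fixed positive number for large $j$.

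By Definition 4.3 and the Poincaré inequality on $\Omega$, the function $\pi^j(U\,|\,\cdot)$ is within $o(1)$ of a constant in $L_1(\Omega)$. Its weak-$*$ limit $\pi(U\,|\,\cdot)$ is thus constant on $\Omega$, and the convergence holds in $L_1(\Omega)$. By (2.2) and $v(\pi^j)\to0$, the constant is $0$ or $1$. So $\pi$ is supported on a single group almost everywhere on $\Omega$.

Let $\bar V(s_0)$ be the value of that group at $s_0$. By Lemma B.1, for almost every $s\in\Omega$ and every $a$ in the support of $\pi(\cdot\,|\,s)$,
$$|Q^\pi(s,a)-\bar V(s_0)|\le2B\|s-s_0\|.$$
Hence, at every $s_0$, the function $V^\pi$ has the essential limit $\bar V(s_0)$, and the variance in (2.2) has the essential limit zero. It follows that $\bar V$ is continuous. The Lebesgue differentiation theorem gives $V^\pi=\bar V$ almost everywhere and $v(\pi)=0$. ∎

### 5.2 Proof of Theorem 4.8

Let $\pi$ be $\beta$-matching. Apply (4.1) with $u=\tilde\pi(a\,|\,\cdot)$, and use (2.2) for the term $u(1-u)$. For every $a$, one of
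$$\int_{G_a^\pi}\pi(a\,|\,s)\,d\mu\qquad\text{and}\qquad\int_{G_a^\pi}\bigl(1-\pi(a\,|\,s)\bigr)\,d\mu$$
is at most $\delta'=\delta+C(1+\Gamma(\delta))\beta$.

Suppose that the second integral is at most $\delta'$ for every $a$. On $G_a^\pi$ we have $\max_bA^\pi(s,b)\le2H(1-\pi(a\,|\,s))$, and these regions cover almost all states. By (2.1), $J^*-J(\pi)\le2H\kappa|\mathcal A|\delta'$.

Otherwise, the first integral is at most $\delta'$ for some $a$. Let $\pi'$ be a deterministic policy that is greedy for $Q^\pi$ among the actions other than $a$. Then
$$A^\pi(s,\pi'(s))\ge-2H\,\pi(a\,|\,s)\,\mathbb 1\{s\in G_a^\pi\}.$$
By (2.1), $J(\pi)\le J(\pi')+2H\kappa\delta'\le J^\circ+2H\kappa\delta'$.

By Theorem 4.4, this dichotomy applies to stationary points and to $\pi_{i^*}$. By Lemma 5.3, $J$ decreases by at most $3T^{-3}$ from iteration $i$ to $i^*$, and likewise from $i^*$ to $T$. Enlarging $C$ completes the proof. ∎

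### 5.3 Proof of Theorem 4.9

In this subsection and the next, constants may depend on the MDP, but not on $m,R$, or $T$.

We identify a two-action policy with its logit $F$, so that $\pi(+1\,|\,s)=\varsigma(F(s))$. Let $\Delta_F=Q^\pi(\cdot,+1)-Q^\pi(\cdot,-1)$. The derivative of $J$ is
$$\mathrm DJ(F)[h]=\mathbb E_\mu[c_Fh],\qquad c_F=\nu_\pi\,\varsigma'(F)\,\Delta_F,$$
and $v(\pi)=\mathbb E_\mu[c_F\Delta_F]$. For the network, let $F_\theta=f_\theta(\cdot,+1)-f_\theta(\cdot,-1)$ and $\psi_\theta=\phi_\theta(\cdot,+1)-\phi_\theta(\cdot,-1)$. Then $\nabla J(\theta)=\mathbb E_\mu[c_{F_\theta}\psi_\theta]$ and $\|\psi_\theta\|\le2$. Laziness gives
$$|\psi_0(s)^\top\psi_0(s')-k(s^\top s')|\le4\varepsilon^2,\quad\|\psi_\theta-\psi_0\|\le2\varepsilon,\quad|F_\theta-\psi_0^\top\vartheta|\le2\varepsilon\|\vartheta\|,\tag{5.4}$$
where $k(t)=2K((1+t)/2)-2K(t/2)$. Binomial expansion shows that all Taylor coefficients of $k$ are positive, and $k(1)=2/3$. Define
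$$\mathsf Kc(s)=\int k(s^\top s')\,c(s')\,d\mu(s'),\qquad\|c\|_k^2=\mathbb E_\mu[c\,\mathsf Kc].$$

**Lemma 5.4.** For every continuous $c$, smooth function $\chi$, and smooth tangent vector field $X$,
$$|\mathbb E_\mu[c\chi]|\le C\|\chi\|_{C^n}\|c\|_k,\qquad\bigl|\mathbb E_\mu[c\,X\cdot\nabla\mathsf Kc]\bigr|\le C_X\|c\|_k^2.$$

The proof is in §B.4. Suppose that Theorem 4.9 fails. Then there are radii $R_j\to\infty$ such that, for each $j$, arbitrarily long accurate runs end with value below $J^*-\delta$.

**Step 1: Exact critical points.** Fix $R=R_j$, and let $T\to\infty$ along these runs. By (5.4), the logits at iteration $i^*$ are uniformly bounded and asymptotically equicontinuous. A subsequence converges uniformly to a continuous function $F$. Since ties have measure zero, $c_F\ne0$, and so $\|\hat\nabla_{i^*}\|\to\|c_F\|_k>0$.

As $\rho_{i^*}\to0$, (5.1) shows that the projection is eventually active and that $\lambda_{i^*}\to\lambda=\|c_F\|_k/R$. Taking the inner product of (5.1) with $\psi_0(s)$ gives, in the limit,
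$$\lambda F=\mathsf Kc_F,\qquad\|c_F\|_k=\lambda R,\qquad\lambda>0.\tag{5.5}$$
Call this function $F_j$. By Lemma 5.3, $J(\pi_1)\le J(F_j)\le J^*-\delta$, where $\pi_1$ is the uniform policy.

The function $F_j$ is $C^1$, because the kernel is Lipschitz and is smooth off the diagonal. Lemma A.1 with exponent $n$ and the Cauchy–Schwarz inequality for the kernel give, respectively,
$$\|\nabla F_j\|_n\le CR_j,\qquad|F_j(s)-F_j(s')|\le CR_j\|s-s'\|^{1/2}.\tag{5.6}$$

**Step 2: Reduction to a constant policy.** Each $F_j$ is within $1/j$ of the logit of an $o(1)$-matching policy. By Theorem 4.4(iii) and Lemma B.1, a subsequence of the policies $F_j$ converges to a value-matching policy $\pi$. Let $\Delta=Q^\pi(\cdot,+1)-Q^\pi(\cdot,-1)$.

On each greedy region, $\pi(+1\,|\,\cdot)=(V^\pi-Q^\pi(\cdot,-1))/\Delta$ has a continuous version with values in $\{0,1\}$. By connectivity, it is constant there. If $\pi$ is greedy almost everywhere, it is optimal, which contradicts $J(\pi)\le J^*-\delta$. If it is greedy almost nowhere, then (2.1) gives $J(\pi_1)>J(\pi)$, which is also a contradiction.

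Hence $\pi$ is a constant policy, say $a=+1$, and $\Delta$ is negative somewhere. In particular,
$$Z_j=\mathbb E_\mu[\varsigma(-F_j)]\to0.$$
By smoothness, the functions $\Delta_j=\Delta_{F_j}$ and the visitation densities $\nu_j$ are bounded in every $C^l$-norm. Hence $\Delta_j\to\Delta$ in $C^1$. Below we drop the index $j$ from $F,R,Z,\lambda,v$, and $c=c_F$.

**Step 3: The multiplier is small compared with $Z$.** Let $M=\max\{0,\min F\}$. We claim that
$$\lambda R^2\le C\,\mathbb E_\mu[c\,(F-M)].\tag{5.7}$$
If $M=0$, this follows from (5.5). Suppose that $M>0$, and let a bar denote the $\mu$-average. By rotation invariance, $\mathsf K1=k_0$ for a constant $k_0>0$. Thus $k_0\bar c=\lambda\bar F>0$ and $\|c\|_k^2=k_0\bar c^2+\|c-\bar c\|_k^2$. Since $\bar F\ge M$,
$$\mathbb E_\mu[c(F-M)]\ge\mathbb E_\mu[c(F-\bar F)]=\|c-\bar c\|_k^2/\lambda.$$
Fix a smooth probability density $\chi$ with support in $\{\Delta<0\}$. For large $j$,
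$$0\ge\mathbb E_\mu[c\chi]=\bar c+\mathbb E_\mu[(c-\bar c)\chi].$$
Lemma 5.4 gives $\bar c\le C\|c-\bar c\|_k$. Therefore $\lambda^2R^2=\|c\|_k^2\le C\|c-\bar c\|_k^2$, which proves (5.7).

By (5.6), $F\le M+C$ on a ball of radius $R^{-2}$ around a minimizer of $F$. Hence $Z\ge e^{-M}R^{-2n}/C$. We also have $\varsigma'(F)\le\varsigma(-F)$ and $\varsigma'(F)\le e^{-M}e^{-|F-M|}$. Using the first bound where $|F-M|\le2n\log R$ and the second elsewhere gives
$$\mathbb E_\mu[\varsigma'(F)(F-M)^2]\le CZ\log^2R.$$
By (5.7) and the Cauchy–Schwarz inequality, $\lambda R^2\le C\sqrt{vZ}\log R$. By Lemma 5.4, $v=\mathbb E_\mu[c\Delta_j]\le C\lambda R$. Combining these yields
$$v\le CZR^{-2}\log^2R,\qquad\lambda R^2\le CZR^{-1}\log^2R.\tag{5.8}$$

**Step 4: The rare action concentrates on the ties.** Let $\Omega$ be a ball whose closure lies in $\{\Delta\ne0\}$. Then $\int_\Omega\varsigma'(F)\,d\mu\le Cv$. Where $F\ge-1$ we have $\varsigma(-F)\le C\varsigma'(F)$, so this part of $\Omega$ contributes $O(v)=o(Z)$ to $Z$.

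For the rest of $\Omega$, let $u=\min\{1,\max\{0,-F\}\}$. Since $Z\to0$, the function $u$ eventually vanishes on at least half of $\Omega$. The Sobolev–Poincaré inequality on $\Omega$ with exponent $n/(n-1)$, followed by Hölder's inequality and (5.6), gives
$$\mu(\Omega\cap\{F\le-1\})^{1-1/n}\le C\int_\Omega\|\nabla u\|\,d\mu\le CR\,\mu(\Omega\cap\{-1<F<0\})^{1-1/n}\le CRv^{1-1/n}.$$
Thus $\mu(\Omega\cap\{F\le-1\})\le CR^{4/3}v=o(Z)$ by (5.8). So the probability densities $\varrho_j=\varsigma(-F_j)/Z_j$ give vanishing mass to every compact subset of $\{\Delta\ne0\}$.

**Step 5: Contradiction.** Let $X=\nabla\Delta$. Integration by parts, (5.5), Lemma 5.4, and (5.8) give
$$\bigl|\mathbb E_\mu[\varrho_j\,\mathrm{div}(\nu_j\Delta_jX)]\bigr|=Z^{-1}\bigl|\mathbb E_\mu[c\,X\cdot\nabla F]\bigr|\le C\lambda R^2/Z\to0.$$
On the other hand,
$$\mathrm{div}(\nu_j\Delta_jX)=\nu_j\,\nabla\Delta_j\cdot\nabla\Delta+\Delta_j\,\mathrm{div}(\nu_jX).$$
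These functions are uniformly bounded. By regularity of the MDP, for large $j$ they exceed a positive constant on a fixed neighborhood of $\{\Delta=0\}$. By Step 4, their averages under $\varrho_j$ stay bounded away from zero. This contradiction proves the theorem. ∎

### 5.4 Proof of Theorem 4.10

**Step 1: The MDP.** Let $\alpha\in(0,1/2)$ be a number to be chosen in Step 2, and let $\omega=\mu(|s_1|\ge1-\alpha)$. Choose a smooth function $\chi$ that vanishes on $(-\infty,1-\alpha]$, has a positive derivative on $(1-\alpha,1]$, and satisfies $\chi(1)=1$. Let $\mu'$ be a distribution whose density is a smooth even function of $s_1$. For $a\in\{+1,-1\}$, define
$$q(s,a)=-as_1\,\chi(-as_1),\qquad r=\delta as_1+q,\qquad\mathcal P(\cdot\,|\,s,a)=q\mu'+(1-q)\mu,\qquad\zeta=\mu.$$
The action $\mathrm{sign}(s_1)$ earns a small reward. Near the two poles, the opposite action earns a large reward, and it keeps the agent there if $\mu'$ is concentrated near the poles.

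Under a policy $\pi$, let $J_0$ and $q_0$ be the means of $\delta as_1$ and $q$ for $s\sim\mu$. Let $J_0'$ and $q_0'$ be the same means for $s\sim\mu'$. The Bellman equation gives $Q^\pi=\delta as_1+\Theta q+\gamma\mathbb E_\mu V^\pi$, where $\Theta=1+\gamma(\mathbb E_{\mu'}V^\pi-\mathbb E_\mu V^\pi)$. Averaging it under $\mu$ and $\mu'$ yields
$$J=J_0+\Theta q_0,\qquad\Theta=\frac{1+\gamma(J_0'-J_0)}{1+\gamma q_0-\gamma q_0'},\tag{5.9}$$
and
$$Q^\pi(s,+1)-Q^\pi(s,-1)=s_1\bigl(2\delta-\Theta\chi(|s_1|)\bigr).$$
The last formula proves (i). For a constant policy, $\Theta\ge1/2>2\delta$, so the MDP is regular.

For the policy $a=-\mathrm{sign}(s_1)$, the number $q_0$ is positive and does not depend on $\mu'$ or $\gamma$. Once $\alpha$ is fixed, we take $\mu'$ so concentrated near the poles, and $\gamma$ so close to one, that $1-\gamma q_0'\le\delta q_0$. This policy then has value at least $-\delta+(1-\delta)/(1+\delta)\ge1-3\delta$, which proves (ii). All estimates below are uniform in $\mu'$ and $\gamma$.

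Let $\mathcal U$ be the convex set of logits with $\mathrm{sign}(s_1)F(s)\ge-1$ whenever $|s_1|\ge1/2$. On $\mathcal U$ we have $q_0'\le\varsigma(1)<3/4$, so the denominator in (5.9) is at least $1/4$. The first three derivatives of $\varsigma$ are bounded by a constant times $\min\{\varsigma,1-\varsigma\}$. Hence $\Psi=\Theta q_0$ satisfies
$$\|\mathrm D^l\Psi(F)\|\le C_0\,q_0(F)\le C_0\omega,\qquad l=0,1,2,3,\quad F\in\mathcal U.\tag{5.10}$$
Here derivatives are taken in the supremum norm, and $C_0$ is an absolute constant. We require $C_0\omega\le\delta$. On $\mathcal U$, it follows that $J\le2\delta$ and $\|c_F\|_1\le2\delta$. It remains to show that the iterates stay in $\mathcal U$.

**Step 2: An invariant cone.** Let $w_0=k'(0)\in(0,1)$. We claim that, for every bounded odd function $c$ of $s_1$,
$$\mathsf Kc(s)=s_1\int W(s_1,s_1')\,s_1'\,c(s')\,d\mu(s'),\qquad w_0\le W\le2.\tag{5.11}$$
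Given $s_1$ and $s_1'$, the inner product $s^\top s'$ is distributed as $s_1s_1'+bY$. Here $b=((1-s_1^2)(1-s_1'^2))^{1/2}$, and $Y$ is a coordinate of a uniform point of $\mathbb S^{n-2}$. Taking the odd part in $s_1'$ gives the identity in (5.11) with
$$W=\mathbb E\bigl[k'(s_1s_1'Y'+bY)\bigr],$$
where $Y'$ is uniform on $[-1,1]$ and independent of $Y$.

The argument of $k'$ is symmetric and $k'$ has positive Taylor coefficients, so $W\ge w_0$. Since $|s_1s_1'|+b\le1$, the argument is at most $\max\{|Y|,|Y'|\}$ in absolute value. For $n\ge4$, $|Y|$ is stochastically dominated by $|Y'|$. Thus $W\le2\mathbb E[k'(|Y'|)]\le2k(1)\le2$, which proves (5.11).

Let $\Lambda=1+4/w_0$. For $M\ge0$, let $\mathcal C_M$ be the set of odd functions $F$ of $s_1$ with $M\le F(s)/s_1\le\Lambda M$. For $F\in\mathcal C_M$, define $h(F)=w_0\delta\,\mathbb E_\mu[s_1^2\varsigma'(F)]$. Restricting this expectation to $|s_1|\le1/(2+2M)$ gives
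$$h(F)\ge c_1(1+M)^{-3},$$
where $c_1>0$ depends only on $n$ and $\delta$. In contrast, $q_0(F)\le\omega e^{-M/2}$. So the signal from the equator decays polynomially in $M$, while the signal from the poles decays exponentially. We can therefore fix $\alpha$ so small that
$$8C_0\,q_0(F)\le h(F)/(1+M)\qquad\text{for all }M\ge0\text{ and }F\in\mathcal C_M.\tag{5.12}$$

The MDP is invariant under orthogonal maps that fix the poles and under $(s,a)\mapsto(-s,-a)$. Hence $c_F$ is an odd function of $s_1$ for $F\in\mathcal C_M$. By (5.9) and (5.10), it equals $2\delta s_1\varsigma'(F)$ plus a function of $L_1$-norm at most $C_0q_0(F)$. Now (5.11) and (5.12) give
$$F\in\mathcal C_M\quad\Longrightarrow\quad\mathsf Kc_F\in\mathcal C_{h(F)}.\tag{5.13}$$

**Step 3: The infinite-width trajectory.** While the iterates lie in $\mathcal U$ and $\varepsilon\le1/2$, each step has length at most one. We may therefore replace $R$ by $\bar R$. Define $b_1=0$ and
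$$F_i^\circ=\mathsf Kb_i,\qquad c_i^\circ=c_{F_i^\circ},\qquad b_{i+1}=\ell_i(b_i+\eta c_i^\circ),\qquad\ell_i=\ell(\|b_i+\eta c_i^\circ\|_k),$$
where $\ell(t)=\min\{1,R/t\}$. Let $h_i=h(F_i^\circ)$. By (5.13) and induction, $F_i^\circ\in\mathcal C_{M_i}$, where
$$M_1=0,\qquad M_{i+1}=\ell_i(M_i+\eta h_i).$$
Since $\|b_i\|_k\le R$, we have $M_i\le\|F_i^\circ\|_\infty\le R$. Thus $\|c_i^\circ\|_1\le CR^3h_i$, and induction gives $\|b_i\|_1\le CR^3M_i\le CR^4$. With $\tau_i=\eta h_i/(1+M_i)$, we also have
$$\eta R^{-4}/C\le\tau_i\le1,\qquad1+M_{i+1}\ge\ell_i(1+\tau_i)(1+M_i).\tag{5.14}$$

**Step 4: Finite width.** Let $\vartheta_i^\circ=\mathbb E_\mu[b_i\psi_0]$ and $e_i=\vartheta_i-\vartheta_i^\circ$, so that $e_1=0$. By (5.4),
$$\|F_{\theta_i}-F_i^\circ-\psi_0^\top e_i\|_\infty\le C\varepsilon R^4.$$
So $F_{\theta_i}\in\mathcal U$ whenever $\|e_i\|$ and $\varepsilon R^4$ are below a small constant. Suppose that this holds at step $i$. Put $y=\vartheta_i+\eta\hat\nabla_i$ and $y^\circ=\mathbb E_\mu[(b_i+\eta c_i^\circ)\psi_0]$. Taylor expansion on $\mathcal U$ gives
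$$y-y^\circ=(I+\eta\mathcal H_i)e_i+O(\varepsilon R^4+\|e_i\|^2),$$
where $\mathcal H_i$ is the matrix of the quadratic form $e\mapsto\mathrm D^2J(F_i^\circ)[\psi_0^\top e,\psi_0^\top e]$.

The contribution of $J_0$ to $\mathcal H_i$ is $2\delta\,\mathbb E_\mu[s_1\varsigma''(F_i^\circ)\psi_0\psi_0^\top]$. It lies between $-I$ and $0$, because $F_i^\circ$ has the sign of $s_1$. The contribution of $\Psi$ has norm at most $4C_0q_0(F_i^\circ)$. By (5.12), $\|I+\eta\mathcal H_i\|\le1+\tau_i/2$.

The projection is $\Pi y=\ell(\|y\|)\,y$, and
$$\|\Pi y-\Pi y^\circ\|\le\max\{\ell(\|y\|),\ell(\|y^\circ\|)\}\,\|y-y^\circ\|.$$
Indeed, at these two points $\Pi$ equals $R/R'$ times the projection onto the ball of radius $R'=\max\{R,\min\{\|y\|,\|y^\circ\|\}\}$.

By (5.4), $\|y^\circ\|$ differs from $\|b_i+\eta c_i^\circ\|_k$ by $O(\varepsilon R^4)$, and $\ell$ is $1/R$-Lipschitz. Hence the maximum above is at most $\ell_i+O(\varepsilon R^4+\|e_i\|)$, and $\|\Pi y^\circ-\vartheta_{i+1}^\circ\|=O(\varepsilon R^4)$. Altogether,
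$$\|e_{i+1}\|\le\ell_i(1+\tau_i/2)\|e_i\|+C(\varepsilon R^4+\|e_i\|^2).$$
By (5.14), the numbers $u_i=\|e_i\|/(1+M_i)$ satisfy
$$u_{i+1}\le(1-c_2\eta R^{-4})\,u_i+C(\varepsilon R^4+R^2u_i^2)$$
for a constant $c_2>0$. Choose $c_3$ small, and then $c$ small. If $\varepsilon\le c\,\eta^2R^{-14}$, this recursion preserves the bound $u_i\le c_3\eta R^{-6}$. By induction, $F_{\theta_i}\in\mathcal U$ for all $i\le T$, which proves (iii). ∎

## References

Agarwal, A., Kakade, S. M., Lee, J. D. and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research* 22.

Agazzi, A. and Lu, J. (2021). Global optimality of softmax policy gradient with single hidden layer neural networks in the mean-field regime. *ICLR*.

Allaire, G., Jouve, F. and Toader, A.-M. (2004). Structural optimization using sensitivity analysis and a level-set method. *Journal of Computational Physics* 194.

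Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research* 72.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics* 214.

Chen, Z., Šiška, D. and Szpruch, Ł. (2026). Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.

Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.

Dixit, A. (1993). *The Art of Smooth Pasting*. Harwood.

Huang, A., Jiang, N., Kakade, S. M., Malladi, S., Krishnamurthy, A. and Foster, D. J. (2026). A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.

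Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kerimkulov, B., Leahy, J.-M., Šiška, D. and Szpruch, Ł. (2022). Convergence of policy gradient for entropy regularized MDPs with neural network approximation in the mean-field regime. arXiv:2201.07296.

Li, G., Wei, Y., Chi, Y. and Chen, Y. (2021). Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.

Lin, M. Q., Mei, J., Aghaei, M., Lu, M., Dai, B., Agarwal, A., Schuurmans, D., Szepesvári, C. and Vaswani, S. (2025). Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155.

Liu, Y., Zhang, K., Başar, T. and Yin, W. (2020). An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*.

Mei, J., Xiao, C., Szepesvári, C. and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.

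Mei, J., Dai, B., Agarwal, A., Ghavamzadeh, M., Szepesvári, C. and Schuurmans, D. (2023). Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Sutton, R. S., McAllester, D., Singh, S. and Mansour, Y. (2000). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.

Taylor, M. E. (2011). *Partial Differential Equations II*, 2nd ed. Springer.

Wang, L., Cai, Q., Yang, Z. and Wang, Z. (2019). Neural policy gradient methods: Global optimality and rates of convergence. arXiv:1909.01150.

Wei, C., Shen, K., Chen, Y. and Ma, T. (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.

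## A Linearization and Smoothing

### A.1 Proof of Lemma 3.1

The sets $\{w:w^\top x>0,\ w^\top y>0\}$ and $\{w:|w^\top x|\le t\}$ form classes of VC dimension $O(d)$. At the stated width, with probability at least $1-\delta$, their empirical frequencies among the initial neurons are all within $\varepsilon^2/3$ of their probabilities. This gives the first bound in (3.1).

For the second, $\|\phi_\theta(x)-\phi_0(x)\|^2$ is the fraction of neurons whose activation at $x$ has changed. Let $t=\varepsilon^2/(3\sqrt d)$. Such a neuron satisfies $|x^\top[W_{\rm init}]_l|\le t$ or $\|[\vartheta]_l\|\ge t$. So the fraction is at most $\sqrt d\,t+\varepsilon^2/3+R^2/(mt^2)\le\varepsilon^2$. ∎

### A.2 Smoothing the Logits

**Lemma A.1.** Let $2\le p<2n-2$. Suppose that the network is $(\varepsilon,R)$-lazy and $\|\vartheta\|\le R$. For each $a$, there is a smooth function $\tilde f$ on $\mathcal S$ with
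$$\|\tilde f-f_\theta(\cdot,a)\|_\infty\le3\varepsilon\|\vartheta\|,\qquad\|\nabla\tilde f\|_p\le C_p\|\vartheta\|,$$
where $C_p$ depends only on $p$.

*Proof.* For a fixed action, the limiting kernel is $K((1+t)/2)$ with $t=s^\top s'$. Its Taylor coefficients in $t$ are nonnegative and summable. Truncate the series to a polynomial $P$ with uniform error at most $\varepsilon^2$. Then $P(s^\top s')=\Phi(s)^\top\Phi(s')$ for a polynomial map $\Phi$. By (3.1) and (3.2), every signed measure $c$ of total variation at most one satisfies
$$\int f_\theta(\cdot,a)\,dc\le\|\vartheta\|\,\Bigl\|\int\Phi\,dc\Bigr\|+3\varepsilon\|\vartheta\|.$$
By the Hahn–Banach theorem, $f_\theta(\cdot,a)$ is within $3\varepsilon\|\vartheta\|$ of some $\tilde f=u^\top\Phi$ with $\|u\|\le\|\vartheta\|$.

Nonnegativity of the coefficients and the formula for $K$ give $|P'(t)|\le c_0(1-|t|)^{-1/2}$ and $|P''(t)|\le c_0(1-|t|)^{-3/2}$, with an absolute constant $c_0$. A tangent field $X$ satisfies $|X(s)^\top s'|\le\|X(s)\|\sqrt{1-t^2}$. Therefore
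$$\begin{aligned}\bigl(\mathbb E_\mu[X\cdot\nabla\tilde f]\bigr)^2&\le\|\vartheta\|^2\iint\Bigl[P'(t)\,X(s)^\top X(s')+P''(t)\,(X(s)^\top s')(X(s')^\top s)\Bigr]d\mu\,d\mu\\&\le3c_0\|\vartheta\|^2\iint\frac{\|X(s)\|\,\|X(s')\|}{\sqrt{1-|t|}}\,d\mu\,d\mu.\end{aligned}$$
By Young's inequality for integral operators, the last integral is at most
$$\|X\|_{p/(p-1)}^2\,\bigl(\mathbb E_\mu[(1-|s_1|)^{-p/4}]\bigr)^{2/p}.$$
The expectation is finite because $p<2n-2$. It is nonincreasing in $n$, since $|s_1|$ decreases stochastically with $n$. Duality between $L_p$ and $L_{p/(p-1)}$ completes the proof. ∎

## B Proof of Auxiliary Results

### B.1 Compactness

**Lemma B.1.** Under Assumptions 4.1 and 4.2, every $Q^\pi(\cdot,a)$ is $2B$-Lipschitz. Every sequence of policies has a subsequence $\pi^j$ that converges weak-$*$ to a policy $\pi$, with $Q^{\pi^j}\to Q^\pi$ uniformly and $J(\pi^j)\to J(\pi)$.

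*Proof.* A Gaussian hyperplane separates two unit vectors $x$ and $y$ with probability at most $\|x-y\|/2$. With Assumption 4.1, this gives the Lipschitz bound.

By the Arzelà–Ascoli and Banach–Alaoglu theorems, along a subsequence $Q^{\pi^j}\to Q$ uniformly and $\pi^j\to\pi$ weak-$*$. Then $V^{\pi^j}\to\sum_a\pi(a\,|\,\cdot)Q(\cdot,a)$ weak-$*$. The transitions have densities, so the Bellman equation passes to the limit and gives $Q=Q^\pi$. Integrating against $\zeta$ gives the convergence of $J$. ∎

### B.2 Smooth MDPs

**Lemma B.2.** Every smooth MDP satisfies Assumptions 4.1 and 4.2 with finite $B$ and $\kappa$.

*Proof.* Assumption 4.2 follows from compactness of $\mathcal S$. By the Bellman equation, the functions $Q^\pi$ are bounded in every $C^l$-norm, uniformly in $\pi$. The inputs form a compact submanifold of $\mathbb S^{d-1}$ that is disjoint from its antipodal image. So the functions $Q^\pi$ extend to even functions on $\mathbb S^{d-1}$ with the same kind of bounds.

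For even $l\ge d+2$, every even $C^l$ function on $\mathbb S^{d-1}$ has the form $x\mapsto\mathbb E_z[|z^\top x|\,h(z)]$, with $z$ uniform and a unique even continuous $h$ (Schneider, 2014, §3.5). By the closed graph theorem, $\sup|h|$ is at most a constant times the $C^l$-norm. Assumption 4.1 follows with $\iota(w)=2h(z)z$ and $z=w/\|w\|$. ∎

### B.3 Proof of Lemma 4.7

Suppose that a set $\Omega$ satisfies $\int_\Omega|u-\bar u|\,d\mu\le P\int_\Omega\|\nabla u\|\,d\mu$, where $\bar u$ is the average over $\Omega$. For $0\le u\le1$,
$$\min\{\bar u,1-\bar u\}\le2\bar u(1-\bar u)\le2\,\overline{u(1-u)}+2P\,\overline{\|\nabla u\|}.$$
So (4.1) holds for a given $\pi$ and $a$ with the constant $2(1+P)/t^2$, provided that $g^\pi_{\{a\}}\ge t$ on $\Omega$ and $\mu(G_a^\pi\setminus\Omega)\le\delta$.

Fix $\pi$. In each nonempty $G_a^\pi$, choose a connected finite union $\Omega_a$ of open balls with closures in $G_a^\pi$, so that $\sum_a\mu(\Omega_a)\ge1-\delta$. Set $\Omega_a=\emptyset$ for the other actions. Each nonempty $\Omega_a$ has a finite Poincaré constant, by chaining the balls. If $Q^{\pi'}$ is uniformly close to $Q^\pi$, then $g^{\pi'}_{\{a\}}\ge t$ on $\Omega_a$ for a fixed $t>0$ and all $a$. Since greedy regions are disjoint, we also have $\mu(G_a^{\pi'}\setminus\Omega_a)\le\delta$. By Lemma B.1, the set of all action-value functions is compact, so finitely many such neighborhoods cover it. Hence $\Gamma(\delta)<\infty$.

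In the linear case, take $\Omega=\{g^\pi_{\{a\}}>t\}$ with $t=\ell\delta/(|\mathcal A|\sqrt n)$. A coordinate of a uniform point has density at most $\sqrt n$, so $\mu(G_a^\pi\setminus\Omega)\le\delta$. The cone over $\Omega$ is convex. A standard Gaussian vector $z$ conditioned on a convex set is a $1$-Lipschitz image of a standard Gaussian vector (Caffarelli, 2000), so it inherits the Gaussian $L_1$ Poincaré inequality. Apply this to $u(z/\|z\|)$. Since $\|z\|$ is independent of $z/\|z\|$ and $\mathbb E\|z\|^{-1}\le1$, we obtain $P=O(1)$, which gives the stated bound. ∎

### B.4 Proof of Lemma 5.4

On $[0,1]$, the function $\arccos y$ is $\sqrt{1-y}$ times a smooth function that is positive at $y=1$. Hence
$$k(s^\top s')=k_1(s^\top s')+k_2(s^\top s')\,\|s-s'\|,$$
where $k_1$ and $k_2$ are smooth on $[-1,1]$ and $k_2(1)<0$. This kernel is smooth off the diagonal. At the diagonal, up to a smooth term, it has an expansion in homogeneous terms that begins with a nonzero multiple of the distance. So $\mathsf K$ is a classical elliptic pseudodifferential operator of order $-n$ on the $(n-1)$-dimensional manifold $\mathcal S$. We use the standard calculus of such operators (Taylor, 2011, Chapter 7).

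The operator $\mathsf K$ is self-adjoint and nonnegative. It is also injective. Indeed, an element of its null space is smooth by ellipticity, and all its moments vanish because every Taylor coefficient of $k$ is positive. Elliptic operators on a compact manifold are Fredholm, so $\|c\|_k$ is equivalent to the Sobolev norm of $c$ of order $-n/2$. The first inequality follows by duality.

For the second, regard $X$ as a differential operator, whose adjoint is $-X-\mathrm{div}X$. Then
$$2\,\mathbb E_\mu[c\,X\mathsf Kc]=\mathbb E_\mu\bigl[c\,([X,\mathsf K]-\mathsf K\,\mathrm{div}X)\,c\bigr].$$
The commutator of scalar operators of orders $1$ and $-n$ has order $-n$. So the operator on the right has order $-n$, and its quadratic form is bounded by a constant times the squared Sobolev norm of order $-n/2$. ∎

### B.5 Proof of Proposition 4.5

Let $D=\mathbb E_{\sigma_\pi}[A^\pi\varphi]$ be the gradient with respect to $u$, and let $v=v(\pi)$. As in Lemma 5.1, stationarity and the accuracy of the critic give
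$$R\|D\|=D^\top u=\mathbb E_{\sigma_\pi}[A^\pi\log\pi]\le\sqrt{|\mathcal A|v},\qquad v\le B\|D\|+\sqrt v/R.$$
Thus $v\le CR^{-2}$. The logits are $LR$-Lipschitz, so we may take $\tilde\pi=\pi$ in Definition 4.3. By (2.2),
$$\mathbb E_\mu\bigl[(g_U^\pi)^2\|\nabla\pi(U\,|\,\cdot)\|\bigr]\le2LR\,\kappa Hv\le CL/R.\qquad∎$$
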